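\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\WW}{\mathrm{W}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\NN}{\mathrm{N}}
\newcommand{\II}{\mathrm{I}}
\newcommand{\MC}{\mathcal{C}}
\newcommand{\MH}{\mathcal{H}}
\newcommand{\ML}{\mathcal{L}}
\newcommand{\MO}{\mathcal{O}}
\newcommand{\MP}{\mathcal{P}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{On the stability gained by perimeter penalization in the Dirichlet inverse obstacle problem: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the least-squares approach to the Dirichlet inverse obstacle problem with a perimeter penalty. A theorem of Caubet, Dambrine and Dard\'e states that the penalized functional grows quadratically in the $\HH^1$ norm around a stable critical shape. We give a short proof based on one resolvent identity in the reference domain. It needs neither a boundary expression for the Hessian of the misfit nor elliptic regularity on perturbed domains. It also covers $\MC^2$ obstacles and Lipschitz perturbations, where the original statement requires $\MC^{2,\alpha}$ for both.
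\end{abstract}

\section{Introduction}

The subject of this note is the stabilizing effect of the perimeter in the reconstruction of an obstacle from one boundary measurement. We ask how much shape calculus is needed to establish this effect, and find that very little is.

Let $\Omega\subset\R^d$ be a smooth bounded domain and let $(g_\NN,g_\DD)\in\HH^{-1/2}(\partial\Omega)\times\HH^{1/2}(\partial\Omega)$. To a Lipschitz open set $\omega\Subset\Omega$ we associate $A=\Omega\setminus\overline\omega$ and the weak solution $u\in\HH^1(A)$ of
\begin{equation}\label{state}
\left\{\begin{array}{rcll}
-\Delta u+u&=&0&\text{in }A,\\
\partial_\nu u&=&g_\NN&\text{on }\partial\Omega,\\
u&=&0&\text{on }\partial\omega.
\end{array}\right.
\end{equation}
The inverse problem asks for an obstacle $\omega$ such that $u=g_\DD$ on $\partial\Omega$. Problems of this kind are only logarithmically stable (see~\cite{ABRV}). One therefore fixes $\eta>0$ and minimizes
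$$
\ML_\eta(A)=\ML(A)+\eta\,\MP(A),\qquad \ML(A)=\frac12\int_{\partial\Omega}|u-g_\DD|^2,
$$
where $\MP$ is the perimeter. The main result of Caubet, Dambrine and Dard\'e~\cite[Theorem~3.1]{CDD} is that a critical shape $A$ of class $\MC^{2,\alpha}$ with positive shape Hessian satisfies
$$
\ML_\eta(A_h)\ge\ML_\eta(A)+c\,\|h\|_{\HH^1(\partial\omega)}^2
$$
for all normal graphs $A_h$ with $h$ small in $\MC^{2,\alpha}$. The difficulty is that the Hessian controls only the $\HH^1$ norm of $h$, whereas Taylor's formula measures the remainder in a stronger norm.

The usual answer goes back to Dambrine and Pierre~\cite{DP} and was made systematic by Dambrine and Lamboley~\cite{DL}; see also~\cite{AFM}. One joins $A$ to $A_h$ by a path of domains, computes the Hessian at each of them, and controls its variation by elliptic estimates that are uniform along the path. This is the route of~\cite{CDD}, where the variation is to be estimated by adapting~\cite[Section~4.2]{DL}. For the first Dirichlet eigenvalue near a ball, Prunier~\cite{Prunier} obtains the required expansion for $\MC^{1,\alpha}$ perturbations, and a one-sided quadratic bound for Lipschitz ones.

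We use no such path. Transported to $A$ by a deformation $\II+V$, the state equation reads $(\II+T)v=u$ with $T$ self-adjoint. The operator $T$ has size $\|\DD V\|_{\LL^\infty}$, but its values on the state and on the adjoint state have size $\|\DD V\|_{\LL^2}$, because these two fixed functions are Lipschitz near the obstacle. Self-adjointness lets us put one factor $T$ on each of them. The Taylor remainder is then $\MO(\|\DD V\|_{\LL^\infty}\|\DD V\|_{\LL^2}^2)$, which removes the difficulty.

Several ingredients are borrowed. The transport to a fixed domain is the method of Murat and Simon (see~\cite[Chapter~5]{HP}), and the expansion of a solution with respect to the coefficients is in the spirit of Calder\'on~\cite{Calderon}. The work closest in method is that of Lamboley, Novruzi and Pierre~\cite{LNP}, who bound shape derivatives at a given domain by interior Sobolev norms of $V$ and then pass to trace norms; we apply this idea to the remainder as well. The perimeter is expanded as in Fuglede~\cite{Fuglede}, and positivity is turned into coercivity by compactness as in~\cite{AFM,DL}. To this last step we add a few lines of regularity, because positivity is assumed in~\cite{CDD} on Lipschitz directions only, and not on all of $\HH^1$ as in~\cite[Theorem~1.1]{DL}. The results that we quote, (E1)--(E4) below, are classical linear facts about the reference domain.

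\paragraph{Outline of the article}
Section~\ref{sec:fixed} gives the expansion of the misfit. In Section~\ref{sec:stab} we add the perimeter, then state and prove the stability theorem.

\section{The misfit functional on a fixed domain}\label{sec:fixed}

\subsection{Notations and reminders}

We fix $A=\Omega\setminus\overline\omega$ with $\Gamma=\partial\omega$ of class $\MC^2$, and a compact neighborhood $K\subset\Omega$ of $\overline\omega$. Let $\Theta$ be the space of fields $V\in\WW^{1,\infty}(\R^d,\R^d)$ supported in $K$. For small $V\in\Theta$, the map $\II+V$ is a bi-Lipschitz homeomorphism of $\Omega$ and $(\II+V)(A)$ is a Lipschitz open set. The shape derivatives $\DD J(A)$ and $\DD^2J(A)$ of a functional $J$ are the Fr\'echet derivatives at $0$ of $V\in\Theta\mapsto J((\II+V)(A))$. We write $\|\cdot\|_p$ for the norm of $\LL^p(A)$ and $p'$ for the conjugate exponent.

Set $\widehat y=(y,\nabla y)$ and equip $\MH=\{y\in\HH^1(A);\ y=0\text{ on }\Gamma\}$ with the scalar product $\langle y,z\rangle=\int_A\widehat y\cdot\widehat z$ and its norm $\|\cdot\|$. The state $u$, the adjoint state $w$ and, for $F\in\LL^2(A)^{d+1}$, the function $\Pi F$ are the elements of $\MH$ such that, for all $z\in\MH$,
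$$
\langle u,z\rangle=g_\NN(z|_{\partial\Omega}),\qquad
\langle w,z\rangle=\int_{\partial\Omega}(u-g_\DD)z,\qquad
\langle\Pi F,z\rangle=\int_AF\cdot\widehat z.
$$
We recall two elliptic estimates.
\begin{itemize}
\item[(E1)] \emph{$\widehat u$ and $\widehat w$ are bounded on $A\cap K$.} Indeed, $\HH^1$ solutions of $-\Delta y+y=0$ in $A$ that vanish on $\Gamma$ are $\MC^1$ on $A\cup\Gamma$ (see~\cite[Corollary~8.36]{GT}).
\item[(E2)] \emph{For $1<p<\infty$ and $F\in\LL^2\cap\LL^p$, one has $\|\Pi F\|_{\WW^{1,p}(A)}\le C_p\|F\|_p$.} For $p=2$ this is the Cauchy--Schwarz inequality. In general it is the Calder\'on--Zygmund estimate for $-\Delta+1$, with Dirichlet and Neumann conditions on disjoint closed parts of a $\MC^2$ boundary (see~\cite[Chapter~3]{Troianiello} for $p\ge2$; the case $p<2$ follows by duality).
\end{itemize}

\subsection{Second order expansion}

\begin{proposition}\label{prop}
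The map $V\mapsto\ML((\II+V)(A))$ is $\MC^\infty$ on a neighborhood of $0$ in $\Theta$, on which
\begin{equation}\label{taylorL}
\Big|\ML((\II+V)(A))-\ML(A)-\DD\ML(A)\cdot V-\tfrac12\DD^2\ML(A)\cdot[V,V]\Big|
\le C\,\|\DD V\|_\infty\|\DD V\|_2^2 .
\end{equation}
Moreover, for $1<p<\infty$ and all $V,W\in\Theta$,
\begin{equation}\label{boundL}
\big|\DD^2\ML(A)\cdot[V,W]\big|\le C_p\,\|\DD V\|_p\,\|\DD W\|_{p'} .
\end{equation}
\end{proposition}

\begin{proof}
{\it Step 1: an exact identity.} For a small $d\times d$ matrix $X$, consider the symmetric matrix
$$
M(X)=\det(\II+X)\begin{pmatrix}1&0\\0&(\II+X)^{-1}(\II+X)^{-\top}\end{pmatrix}-\II .
$$
It is analytic in $X$ and vanishes at $0$. Thus $M(X)=M_1(X)+M_2(X,X)+\MO(|X|^3)$, with $M_1$ linear and $M_2$ bilinear symmetric. Define a self-adjoint operator $T$ on $\MH$ by
$$
Ty=\Pi\big(M(\DD V)\widehat y\,\big),\qquad\text{that is,}\qquad
\langle Ty,z\rangle=\int_AM(\DD V)\widehat y\cdot\widehat z .
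$$
For small $V$ we have $\|T\|\le C\|\DD V\|_\infty\le1/2$.

Let $v\in\MH$ be the state of $(\II+V)(A)$ composed with $\II+V$. Since $V=0$ near $\partial\Omega$, changing variables in the weak form of~\eqref{state} gives $(\II+T)v=u$, and the misfit of $(\II+V)(A)$ is $\frac12\int_{\partial\Omega}|v-g_\DD|^2$. The operator $T$ is a convergent power series in $V$, so $v=(\II+T)^{-1}u$ and the misfit are $\MC^\infty$ in $V$. The difference $e=v-u$ satisfies
\begin{equation}\label{resolvent}
e=-Tu-Te .
\end{equation}
The definition of $w$ and the self-adjointness of $T$ now yield
\begin{equation}\label{identity}
\ML((\II+V)(A))-\ML(A)=\langle e,w\rangle+\frac12\int_{\partial\Omega}e^2
=-\langle Tu,w\rangle-\langle e,Tw\rangle+\frac12\int_{\partial\Omega}e^2 .
\end{equation}

{\it Step 2: size of the terms.} Put $\varepsilon=\|\DD V\|_\infty$, $\delta=\|\DD V\|_2$ and
$$
\dot u_V=-\Pi\big(M_1(\DD V)\widehat u\big),\qquad \dot w_V=-\Pi\big(M_1(\DD V)\widehat w\big).
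$$
We have $|M(\DD V)|\le C|\DD V|$ and $|M(\DD V)-M_1(\DD V)|\le C\varepsilon|\DD V|$ pointwise, and $\DD V=0$ outside $K$. Hence (E1) and $\|\Pi F\|\le\|F\|_2$ give
$$
\|Tu\|+\|Tw\|\le C\delta,\qquad \|Tu+\dot u_V\|+\|Tw+\dot w_V\|\le C\varepsilon\delta .
$$
By~\eqref{resolvent}, it follows that $\|e\|\le2\|Tu\|\le C\delta$ and $\|e-\dot u_V\|\le\|Tu+\dot u_V\|+\|Te\|\le C\varepsilon\delta$. Using also $\int_A|\DD V|^3\le\varepsilon\delta^2$ and (E1) for the term $\langle Tu,w\rangle$, we find that~\eqref{identity} equals
$$
-\int_A\big(M_1(\DD V)+M_2(\DD V,\DD V)\big)\widehat u\cdot\widehat w
+\langle\dot u_V,\dot w_V\rangle+\frac12\int_{\partial\Omega}\dot u_V^2+\MO(\varepsilon\delta^2).
$$
The explicit terms are linear or quadratic in $V$ and the error is cubic, so they form the Taylor polynomial. This proves~\eqref{taylorL}. By polarization,
$$
\DD^2\ML(A)\cdot[V,W]=-2\int_AM_2(\DD V,\DD W)\widehat u\cdot\widehat w
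+\langle\dot u_V,\dot w_W\rangle+\langle\dot w_V,\dot u_W\rangle+\int_{\partial\Omega}\dot u_V\dot u_W .
$$
By (E1) and (E2), the $\WW^{1,p}$ norms of $\dot u_V$ and $\dot w_V$ are at most $C_p\|\DD V\|_p$, and likewise with $W$ and $p'$. H\"older's inequality and the trace inequality on $\partial\Omega$ give~\eqref{boundL}.
\end{proof}

\section{Stability for the penalized problem}\label{sec:stab}

\subsection{Preliminaries on normal graphs}

Let $\nu$ be the outer unit normal to $\omega$, and let $\nabla_\tau$ and $\Delta_\tau$ be the tangential gradient and Laplacian on $\Gamma$. We take $\|h\|^2_{\HH^1(\Gamma)}=\int_\Gamma(|\nabla_\tau h|^2+h^2)$ and denote the trace spaces by $X_p=\WW^{1-1/p,p}(\Gamma)$. Thus $X_2=\HH^{1/2}(\Gamma)$ and $X_\infty=\WW^{1,\infty}(\Gamma)$, and for $1<p<\infty$ the dual of $X_{p'}$ is $\WW^{-1/p,p}(\Gamma)$. (If $d=1$, then $\Gamma$ is finite, all these spaces coincide, and every regularity statement on $\Gamma$ is trivial.) We need two more classical facts.
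\begin{itemize}
\item[(E3)] \emph{There is a linear extension operator $E$, with values supported in $K$, that is bounded from $X_p$ to $\WW^{1,p}(\R^d)$ for all $1<p\le\infty$.} This is Gagliardo's extension by averages~\cite{Gagliardo}. In charts flattening $\Gamma$, and up to cut-off functions, it is $Ef(x',t)=\int f(x'+ty)\rho(y)\,dy$ with $\rho$ a mollifier. The formula does not depend on $p$ and makes the case $p=\infty$ evident.
\item[(E4)] \emph{For $1<p<\infty$, the operator $1-\Delta_\tau$ is an isomorphism from $\WW^{2-1/p,p}(\Gamma)$ onto $\WW^{-1/p,p}(\Gamma)$.} This follows by real interpolation from the usual isomorphisms $\WW^{1,p}\to\WW^{-1,p}$ and $\WW^{2,p}\to\LL^p$ (see~\cite[Chapter~3]{Troianiello} for the local estimates and~\cite{BNS} for an account on closed manifolds).
\end{itemize}

For $h\in\WW^{1,\infty}(\Gamma)$, set $V_h=E(h\nu)\in\Theta$. Since $\nu$ is $\MC^1$,
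\begin{equation}\label{ext}
\|V_h\|_{\WW^{1,p}(\R^d)}\le C_p\|h\|_{X_p},\qquad 1<p\le\infty .
\end{equation}
For small $h$, the set $A_h=(\II+V_h)(A)$ is the domain bounded by $\partial\Omega$ and the normal graph $\{x+h(x)\nu(x);\ x\in\Gamma\}$. Any other small extension of $h\nu$ gives the same set, because the boundary does not move along the segment joining two extensions. Consequently, for every $V\in\Theta$ equal to $h\nu$ on $\Gamma$,
$$
\DD^2\ML_\eta(A)\cdot[V,V]=\frac{d^2}{dt^2}\Big|_{t=0}\ML_\eta(A_{th})=:Q(h).
$$

\subsection{The stability theorem}

\begin{theorem}\label{thm}
Let $\eta>0$ and let $A=\Omega\setminus\overline\omega$ be of class $\MC^2$. Then $\ML_\eta$ is of class $\MC^\infty$, and in particular twice Fr\'echet differentiable, near $A$ for the $\WW^{1,\infty}$ norm. Suppose that $A$ is critical and stable, that is,
$$
\DD\ML_\eta(A)=0\qquad\text{and}\qquad Q(h)>0\quad\text{for all }h\in\WW^{1,\infty}(\Gamma)\setminus\{0\}.
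$$
Then there are $\xi>0$ and $c>0$ such that
$$
\|h\|_{\WW^{1,\infty}(\Gamma)}\le\xi\quad\Longrightarrow\quad
\ML_\eta(A_h)\ge\ML_\eta(A)+c\,\|h\|^2_{\HH^1(\Gamma)} .
$$
\end{theorem}

As the $\MC^{2,\alpha}$ norm dominates the $\WW^{1,\infty}$ norm, this statement contains~\cite[Theorem~3.1]{CDD}.

\begin{proof}
{\it Step 1: the perimeter.} Let $(\tau_i)$ be a measurable orthonormal frame of principal directions of $\Gamma$, with curvatures $\kappa_i$. By the area formula,
$$
\MP((\II+V)(A))=\MP(\Omega)+\int_\Gamma\sqrt{\det G_V},
$$
where $G_V$ is the Gram matrix of the vectors $\tau_i+\partial_{\tau_i}V$. The map $V\mapsto\det G_V$ is a continuous polynomial from $\Theta$ to $\LL^\infty(\Gamma)$, equal to $1$ at $V=0$. So the perimeter is $\MC^\infty$ near $V=0$, and with Proposition~\ref{prop} this proves the first assertion.

For $V=V_h$ the vectors are $(1+\kappa_ih)\tau_i+(\partial_{\tau_i}h)\nu$, so that
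\begin{equation}\label{jac}
\begin{aligned}
\sqrt{\det G_{V_h}}&=\Big(1+\sum_i\frac{(\partial_{\tau_i}h)^2}{(1+\kappa_ih)^2}\Big)^{1/2}\prod_i(1+\kappa_ih)\\
&=1+h\sum_i\kappa_i+\frac12\big(|\nabla_\tau h|^2+bh^2\big)+\MO\big(|h|^3+|\nabla_\tau h|^3\big),
\end{aligned}
\end{equation}
where $b=\sum_{i\ne j}\kappa_i\kappa_j$ is bounded.

{\it Step 2: expansion of $\ML_\eta$.} We integrate~\eqref{jac}, multiply by $\eta$, and add the expansion~\eqref{taylorL} for $V=V_h$. By~\eqref{ext}, $\|\DD V_h\|_\infty\le C\|h\|_{\WW^{1,\infty}(\Gamma)}$ and $\|\DD V_h\|_2\le C\|h\|_{\HH^1(\Gamma)}$. The linear terms cancel since $A$ is critical. Hence, for $h$ small in $\WW^{1,\infty}(\Gamma)$,
\begin{equation}\label{taylor}
\big|\ML_\eta(A_h)-\ML_\eta(A)-\tfrac12Q(h)\big|\le C_0\,\|h\|_{\WW^{1,\infty}(\Gamma)}\|h\|^2_{\HH^1(\Gamma)},
\end{equation}
and the quadratic part is
$$
Q(h)=\eta\|h\|^2_{\HH^1(\Gamma)}-R(h,h),\qquad
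R(h,k)=\eta\int_\Gamma(1-b)hk-\DD^2\ML(A)\cdot[V_h,V_k].
$$
By~\eqref{boundL} and~\eqref{ext}, the symmetric form $R$ satisfies, for Lipschitz $h$ and $k$,
\begin{equation}\label{boundR}
|R(h,k)|\le C_p\|h\|_{X_p}\|k\|_{X_{p'}},\qquad 1<p<\infty .
\end{equation}

{\it Step 3: coercivity of $Q$.} By~\eqref{boundR} with $p=2$, the form $R$ extends continuously to $\HH^{1/2}(\Gamma)$, in which $\HH^1(\Gamma)$ is compactly embedded. Therefore
$$
\mu=\max\big\{R(h,h);\ \|h\|_{\HH^1(\Gamma)}\le1\big\}
$$
is attained at some $\varphi$, and $Q(h)\ge(\eta-\mu)\|h\|^2_{\HH^1(\Gamma)}$. We claim that $\mu<\eta$. We may assume $\mu>0$. Then $\|\varphi\|_{\HH^1(\Gamma)}=1$, and the Euler--Lagrange equation reads
\begin{equation}\label{euler}
\mu\,(1-\Delta_\tau)\varphi=R(\varphi,\cdot).
\end{equation}
It suffices to show that $\varphi$ is Lipschitz, since stability then gives $\eta-\mu=Q(\varphi)>0$.

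Suppose that $\varphi\in X_p$ with $2\le p<\infty$, as is the case for $p=2$. Lipschitz functions are dense in $X_p\subset X_2$, so~\eqref{boundR} holds for $h=\varphi$ and Lipschitz $k$. The right-hand side of~\eqref{euler} thus lies in $\WW^{-1/p,p}(\Gamma)$. By (E4) and uniqueness in $\HH^1(\Gamma)$, we get $\varphi\in\WW^{2-1/p,p}(\Gamma)$. If $p\le d$, Sobolev's embedding gives $\varphi\in X_q$ with $\frac1q=\frac1p-\frac1{2d}$, and we repeat the argument with $q$. After finitely many steps $p>d$, and then $\WW^{2-1/p,p}(\Gamma)\subset\MC^1(\Gamma)$. The claim follows.

{\it Step 4: conclusion.} Set $c=(\eta-\mu)/4>0$. Choose $\xi\in(0,c/C_0]$ so small that~\eqref{taylor} holds for $\|h\|_{\WW^{1,\infty}(\Gamma)}\le\xi$. For such $h$,
\[
\ML_\eta(A_h)-\ML_\eta(A)\ge(2c-C_0\xi)\|h\|^2_{\HH^1(\Gamma)}\ge c\,\|h\|^2_{\HH^1(\Gamma)} .\qedhere
\]
\end{proof}

\begin{remark}
Fact {\rm(E4)} and the case $p\ne2$ of {\rm(E2)} serve only to show that $\varphi$ is Lipschitz. If $Q$ is assumed positive on $\HH^1(\Gamma)\setminus\{0\}$, as in~\cite{DL}, the second paragraph of Step~3 can be omitted. The only elliptic regularity left in the proof is then {\rm(E1)}.
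\end{remark}

\end{document}
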